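\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\s}{\mathbf s}
\newcommand{\q}{\mathbf q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\PNP}{\mathrm{P}\neq\mathrm{NP}}

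\begin{document}

\title{Decision Making under Cumulative Prospect Theory and Other Continuous Preferences: The Exact Approximation Threshold for Bounded Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a portfolio can be optimized in polynomial time under cumulative prospect theory (CPT), and under every other preference $V$ that is a continuous function of the return distribution. We consider finitely many equally likely scenarios and a polytope of portfolios whose returns lie in a fixed bounded interval. Let $\Delta(V)$ be the largest increase in $V$ that a mean-preserving spread can produce. We prove that every additive error above $\Delta(V)$ can be achieved in polynomial time and that, unless $\mathrm P=\mathrm{NP}$, no error below it can. Under the same hypothesis, an approximation scheme therefore exists exactly when the decision maker is risk averse, whether or not the objective is concave. The threshold is positive for CPT with any continuous probability weights. It also holds unconditionally for methods that access a convex feasible set only through projections, such as the alternating direction method of multipliers: a constant number of projections suffices above it, and exponentially many are needed below it. Finally, for long-only portfolios and the parameters of Tversky and Kahneman, we show that even the sign of the optimal CPT value is NP-hard to determine.
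\end{abstract}

\section{Introduction}

Cumulative prospect theory (CPT, \citealp{TK92}) accounts for people who buy both insurance and lottery tickets. Outcomes are measured from a reference point $B$ by a utility that is concave for gains and convex for losses, and the probabilities of both tails are distorted. The standard specification is
\begin{equation}\label{eq:tk}
\begin{gathered}
U(z)=\begin{cases}-\mu(B-z)^\alpha,&z\le B,\\ (z-B)^\alpha,&z>B,\end{cases}\\
\omega_+(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},\qquad
\omega_-(p)=\frac{p^\delta}{(p^\delta+(1-p)^\delta)^{1/\delta}},
\end{gathered}
\end{equation}
with $\mu=2.25$, $\alpha=0.88$, $\gamma=0.61$ and $\delta=0.69$. More generally, $U$ may be any continuous nondecreasing function with $U(B)=0$, and $\omega_\pm$ any continuous nondecreasing maps of $[0,1]$ onto itself. A return with distribution function $F$ has the value
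\begin{equation}\label{eq:cpt}
V(F)=\int_B^{\infty}\omega_+(1-F(t))\,dU(t)-\int_{-\infty}^B\omega_-(F(t))\,dU(t).
\end{equation}

Let $R\in\R^{N\times d}$ list the returns of $d$ assets in $N$ equally likely scenarios. For $\y\in\R^N$, let $F_\y$ be the empirical distribution of its entries, and write $V(\y)=V(F_\y)$. The decision making problem over a convex set $\cX$ of portfolios is
\begin{equation}\label{pb}
\max_{\x\in\R^d}~V(R\x)\quad{\rm s.t.}~\x\in\cX.
\end{equation}
\citet{Cui22} designed an alternating direction method of multipliers (ADMM) for this problem. They observed that the same formulation covers rank-dependent utility (RDU), Value at Risk (VaR), Conditional Value at Risk (CVaR), and spectral and distortion risk measures, and that some of these models appear much harder than others. Their guarantee is stationarity of accumulation points, which says nothing about the value of the portfolio found. We ask for which preferences \eqref{pb} can be solved to near-global optimality, and how much must be lost for the others.

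\subsection{Related Work}

Analytical results on CPT portfolios use special markets: normal returns together with a skewed security \citep{BH08}, a single risky asset \citep{HZ11}, or a complete market \citep{JZ08}. For general scenarios, \citet{Cui22} and \citet{LSB24} give local methods. Hardness is known for particular objectives. \citet{BR07} prove that a portfolio problem with VaR is NP-hard, and strong inapproximability results hold for quadratic programming \citep{BR95} and for maximizing a norm over a polytope \citep{Bri02}. Tractability has been studied as a restriction on preferences by \citet{EGW11} in consumer theory and by \citet{Cam22}, who relates it to separability of expected utility. We are not aware of an earlier result that classifies the preferences for which \eqref{pb} is approximable, or that finds the best error for CPT.

Our algorithm builds on the convexity of second-order stochastic dominance constraints \citep{DR03,Kuo04}. It is an algorithmic counterpart of the representation by \citet{MW20} of dominance-consistent risk measures as minima of convex ones. Our reductions start from Label Cover. Attaching random tests to the vertices on one side follows \citet{Fei98}, and the use of random linear forms to detect a concentrated vector of labels appears in \citet{GRSW16}. The oracle bound uses the classical device of hiding a random point outside a ball; see \citet{BGK01}. One of our penalties for the simplex was suggested by the use of heavy-tailed random projections to estimate entropy \citep{CC13}.

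\subsection{Main Contribution}

Our main result applies to every continuous preference $V$, when $\cX$ is a polytope and the returns of feasible portfolios lie in a fixed interval. If $\PNP$, the infimum of the additive errors achievable in polynomial time is
\[
\Delta(V)=\sup\{V(G)-V(F):\ G\text{ is a mean-preserving spread of }F\},
\]
where $F$ and $G$ range over distributions on that interval. The part of a preference that cannot be optimized is thus exactly its taste for risk. Theorem~\ref{thm:main} goes beyond additive errors and characterizes all continuous performance guarantees that an efficient algorithm can offer.

The upper bound needs only the two operations used by \citet{Cui22}: the $\x$-subproblem of their ADMM and the pool-adjacent-violators (PAV) algorithm. The number of calls is independent of $N$ and $d$. Below the threshold, any method that accesses a general convex set through that subproblem needs exponentially many calls.

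We also treat the long-only simplex. For monotone upper semicontinuous preferences, the same characterization holds relative to the best portfolio with returns in the interval. The power utility in \eqref{eq:tk} is not of this type, and for it we prove that the sign of the optimal value is NP-hard to find.

Section~\ref{sec:2} states the main theorem. Section~\ref{sec:3} presents the algorithm and Section~\ref{sec:4} the lower bounds. Section~\ref{sec:5} examines the standard models, and Section~\ref{sec:6} concludes. The proofs are collected in Appendix~\ref{app}.

\section{The Decision Making Problem under a General Preference}\label{sec:2}

Fix an interval $I=[a,b]$ with rational endpoints and length $D=b-a>0$. Let $\cP(I)$ be the set of distributions on $I$. We use the Wasserstein distance
\[
\dist(F,G)=\Big(\int_0^1|F^{-1}(p)-G^{-1}(p)|^2\,dp\Big)^{1/2},
\]
which is the least $L^2$ distance between random variables with these distributions. It metrizes weak convergence on $\cP(I)$, and $\cP(I)$ is compact. We write $\|\y\|_N=\|\y\|_2/\sqrt N$, so that $\dist(F_\y,F_{\y'})\le\|\y-\y'\|_N$. The all-one vector is $\e$.

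A \emph{preference} is a function $V:\cP(I)\to\R$. It is fixed, and the input of an algorithm is the pair $(R,\cX)$.

\begin{assumption}\label{as}
The matrix $R$ is rational, $\cX$ is a nonempty polytope given by rational linear inequalities, and $R\x\in I^N$ for every $\x\in\cX$.
\end{assumption}

The bound on returns fixes the scale on which errors are measured. The CPT value \eqref{eq:cpt} is continuous on $\cP(I)$ by dominated convergence. So are expected utility, RDU and distortion functionals with continuous utilities and weights, including CVaR. The discontinuous case of VaR is treated in Section~\ref{sec:5}.

Write $F\preceq G$ if $G$ is a mean-preserving spread of $F$, that is, if $\int\phi\,dF\le\int\phi\,dG$ for every convex function $\phi$ on $\R$.

\begin{definition}
A preference $V$ is \emph{risk averse} if $F\preceq G$ implies $V(F)\ge V(G)$ \citep{RS70}. The \emph{risk-averse envelope} and the \emph{threshold} of $V$ are
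\[
\underline V(G)=\inf_{F\preceq G}V(F),\qquad
\Delta(V)=\sup_{G\in\cP(I)}\big(V(G)-\underline V(G)\big).
\]
\end{definition}

By transitivity of $\preceq$, the envelope is the largest risk-averse function below $V$. In particular, $\Delta(V)=0$ if and only if $V$ is risk averse.

\begin{definition}
A function $W:\cP(I)\to\R$ is an \emph{attainable guarantee} for $V$ if, for every $\epsilon>0$, there is a polynomial-time algorithm that, on every input satisfying Assumption~\ref{as}, returns $\hat\x\in\cX$ with
\[
V(R\hat\x)\ \ge\ \sup_{\x\in\cX}W(R\x)-\epsilon .
\]
\end{definition}

The choice $W=V-c$ describes an additive error $c$. For $V\ge0$, the choice $W=\theta V$ describes an approximation ratio $\theta$.

\begin{theorem}\label{thm:main}
Suppose that $\PNP$, and let $V$ and $W$ be continuous on $\cP(I)$. Then $W$ is an attainable guarantee for $V$ if and only if $W\le\underline V$. In particular, under Assumption~\ref{as}:
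\begin{enumerate}
\item Problem \eqref{pb} can be solved in polynomial time with additive error $c$ if $c>\Delta(V)$, and cannot if $c<\Delta(V)$.
\item Every fixed positive error can be achieved in polynomial time if and only if $V$ is risk averse.
\end{enumerate}
\end{theorem}

\begin{remark}
The dividing line is not convexity of the optimization problem. On $I=[0,1]$, let $V$ be the larger of the mean return and twice the mean of the worse half of the returns. This preference is continuous, monotone and risk averse. It equals $1/2$ at $(0,1)$ and at $(1/4,1/4)$ but $3/8$ at their midpoint, so it is not even quasiconcave.
\end{remark}

\section{The Alternating Projection Algorithm}\label{sec:3}

We run through a finite list of target distributions $G$. The return vectors with distribution close to $G$ form a nonconvex set, so we look instead for a vector $\y$ with $F_\y\preceq G$. This is a convex problem, and each of its solutions is worth at least $\underline V(G)$.

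For an integer $m\ge1$, let $\mathcal G_m$ consist of the empirical distributions of $m$ points, with repetitions allowed, from $\{a+jD/m:0\le j\le m\}$. It has $\binom{2m}{m}\le4^m$ elements. For $G\in\cP(I)$, define $\q(G)\in I^N$ by
\[
q_i(G)=N\int_{(i-1)/N}^{i/N}G^{-1}(p)\,dp ,
\]
and let $\Pi(G)$ be the convex hull of all permutations of $\q(G)$. Euclidean projection onto this permutahedron takes one sort and one run of the PAV algorithm \citep{LW16,BTBD20}. The other operation we need is the $\x$-subproblem of \citet{Cui22},
\begin{equation}\label{eq:xsub}
\min_{\x\in\cX}\ \|R\x-\w\|_2^2,
\end{equation}
for a given $\w\in\R^N$.

\begin{algorithm}[h]
\caption{Alternating projections for problem \eqref{pb}}\label{alg}
\begin{algorithmic}[1]
\Require $R$, $\cX$, $W$ and $m$
\For{each $G\in\mathcal G_m$}
\State $\y^0=\q(G)$
\For{$k=0,1,\dots,m$}
\State Solve \eqref{eq:xsub} with $\w=\y^k$ to obtain $\x^k$
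\State Project $R\x^k$ onto $\Pi(G)$ to obtain $\y^{k+1}$
\EndFor
\State Accept $G$ and store $\x_G=\x^m$ if $\|R\x^m-\y^m\|_N^2\le3D^2/m$
\EndFor
\State \Return $\x_G$ for an accepted $G$ with the largest value $W(G)$
\end{algorithmic}
\end{algorithm}

Let $\osc_V(h)=\sup\{|V(F)-V(G)|:\dist(F,G)\le h\}$. For continuous $V$, this tends to zero with $h$.

\begin{theorem}\label{thm:alg}
Let $\cX$ be nonempty, compact and convex with $R\cX\subset I^N$. Let $V$ and $W$ be continuous with $W\le\underline V$, and put $h=D\sqrt{3/m}$. Algorithm~\ref{alg} solves at most $(m+1)4^m$ subproblems \eqref{eq:xsub} and returns $\hat\x\in\cX$ with
\[
V(R\hat\x)\ \ge\ \max_{\x\in\cX}W(R\x)-\osc_V(h)-\osc_W(h).
\]
Under Assumption~\ref{as}, it runs in polynomial time for every fixed $m$.
\end{theorem}

The preference enters only in the last line, so the same stored portfolios serve all decision makers. For fixed $m$, that line consults a fixed ranking of a finite set, and no computability assumption on $V$ or $W$ is required. Because of the factor $4^m$, we make no claim about practical speed.

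\section{Hardness below the Threshold}\label{sec:4}

\subsection{Polyhedral Constraints}

Algorithm~\ref{alg} may return a distribution that is less risky than its target. The next theorem shows that this cannot be avoided, for any pair of distributions.

\begin{theorem}\label{thm:gap}
Fix $F\preceq G$ in $\cP(I)$ and $\eta>0$. For inputs satisfying Assumption~\ref{as}, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Yes: $\dist(F_{R\x},G)\le\eta$ for some $\x\in\cX$.
\item No: $\dist(F_{R\x},F)\le\eta$ for every $\x\in\cX$.
\end{itemize}
This holds even when all assets have the same mean return and $\cX$ is restricted to either one of the following forms:
\begin{enumerate}
\item the long-only portfolios that put weight $1/n$ in each of $n$ sectors partitioning the assets;
\item $\cX=\{\x:\e^T\x=1,\ R\x\ge a\e\}$.
\end{enumerate}
\end{theorem}

With $a=-1$, the second form is a frictionless market in which the investor need only remain solvent. It is free of arbitrage because the means are equal.

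\subsection{Methods Based on the $\x$-Subproblem}

The ADMM obtains information about $\cX$ only from \eqref{eq:xsub}. For such methods, the threshold can be established without a complexity hypothesis.

\begin{theorem}\label{thm:oracle}
Let $V$ be continuous and $0\le c<\Delta(V)$. There is $\kappa>0$ such that the following holds for infinitely many $N$, with $d=N$ and $R$ the identity. Consider any method, possibly randomized, that accesses $\cX$ only through at most $e^{\kappa N}$ subproblems \eqref{eq:xsub}. There is a compact convex set $\cX\subset I^N$ on which it returns a feasible point with error at most $c$ with probability less than $1/2$.
\end{theorem}

The theorem allows arbitrary penalty parameters, restarts, and exact solution of the nonconvex $\y$-subproblem of the ADMM.

\subsection{Long-Only Portfolios}

The experiments of \citet{Cui22} use the simplex $\cS=\{\x\ge0:\e^T\x=1\}$. In this subsection, $\cX=\cS$ and $R$ is an arbitrary rational matrix, so some portfolios may have returns outside $I$. We replace the sector constraints of Theorem~\ref{thm:gap} by noise in the returns that penalizes unbalanced portfolios. Our first construction uses rare large gains and frequent losses.

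\begin{theorem}\label{thm:simplex}
Fix $F\preceq G$ in $\cP(I)$ and $\eta>0$. Given $R$ and a rational $\bar\y\in I^N$ with $\dist(F_{\bar\y},F)\le\eta$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Yes: some $\x\in\cS$ has $R\x\in I^N$ and $\dist(F_{R\x},G)\le\eta$.
\item No: every $\x\in\cS$ has $(R\x)_i\le\bar y_i+\eta$ in at least $(1-\eta)N$ scenarios.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:simplex}
Let $V$ be defined on all compactly supported distributions on $\R$. Suppose that it is nondecreasing for first-order stochastic dominance, upper semicontinuous for weak convergence, and continuous on $\cP(I)$. Let $W$ be continuous on $\cP(I)$, and suppose that $\PNP$. Then $W\le\underline V$ if and only if, for every fixed $\epsilon>0$, one can find in polynomial time $\hat\x\in\cS$ with
\[
V(R\hat\x)\ge\sup\{W(R\x):\x\in\cS,\ R\x\in I^N\}-\epsilon .
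\]
The hypotheses on $V$ hold for CPT whenever $U$ is bounded above. If $U$ is bounded, then for every fixed $\epsilon>0$ it is NP-hard to distinguish an optimal CPT value over $\cS$ above $\sup U-\epsilon$ from one below $\inf U+\epsilon$.
\end{corollary}

The exponential utility of \citet{LSB24} is bounded. The power utility \eqref{eq:tk} is not, and such an investor could profit from the rare gains. For this case we use nearly normal noise. Let $\Phi$ denote the standard normal distribution.

\begin{theorem}\label{thm:gauss}
Fix a rational $\eta>0$ and a finitely supported distribution $G$ with mean zero, rational atoms and rational probabilities. Given $R$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Yes: $\dist(F_{R\x},G)\le\eta$ for some $\x\in\cS$.
\item No: for every $\x\in\cS$, there is $\sigma\ge\eta$ with $\dist(F_{R\x/\sigma},\Phi)\le\eta$.
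\end{itemize}
\end{theorem}

It is thus hard to tell a market that offers a prescribed fair lottery from one in which every long-only portfolio is approximately normal.

\begin{corollary}\label{cor:tk}
Let $V$ be given by \eqref{eq:tk}--\eqref{eq:cpt} with the stated parameters and $B=0$. It is NP-hard to distinguish $\max_{\x\in\cS}V(R\x)\ge1$ from $\max_{\x\in\cS}V(R\x)\le-1$. Determining the sign of the optimal value remains NP-hard when all entries of $R$ lie in $[-1,1]$.
\end{corollary}

\begin{remark}
A constant additive gap on the simplex requires asset returns that grow with the instance. Suppose that all entries of $R$ lie in $I$. Sampling $k$ assets from an optimal portfolio reproduces its returns within $D/\sqrt k$ in root mean square, so enumerating $d^k$ portfolios is an approximation scheme for every continuous $V$. This is Maurey's classical argument; see \citet{Bar15}. The entries of $R$ in our constructions are polynomially bounded.
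\end{remark}

\section{Thresholds of the Standard Models}\label{sec:5}

We first consider the two sources of nonconvexity in CPT separately and then together. Below, $U$ is continuous and nondecreasing, and $\omega$ is a continuous nondecreasing map of $[0,1]$ onto itself. Let $\hat U$ be the least concave majorant of $U$ on $I$, and let $\check\omega$ be the greatest convex minorant of $\omega$.

\begin{proposition}\label{prop:models}\leavevmode
\begin{enumerate}
\item For expected utility, $V(F)=\int U\,dF$, we have $\Delta(V)=\max_I(\hat U-U)$.
\item For a distortion functional, $V(F)=a+\int_a^b\omega(1-F(t))\,dt$, we have $\Delta(V)=D\max_{[0,1]}(\omega-\check\omega)$.
\item For RDU, $V(F)=U(a)+\int_a^b\omega(1-F(t))\,dU(t)$, we have $\Delta(V)>0$ if $\omega(p)>p$ for some $p$ and $U$ has a positive derivative at some interior point of $I$.
\item For CPT with $a<B\le b$ and $U$ strictly increasing and strictly convex on $[a,B]$, we have $\Delta(V)>0$ for all continuous weights. For \eqref{eq:tk} with $B=0$ and $I=[-M,M]$, we have $\Delta(V)>0.34M^\alpha$.
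\end{enumerate}
\end{proposition}

In the first two cases, replacing $U$ by $\hat U$ or $\omega$ by $\check\omega$ gives a convex program whose solution has error at most $\Delta(V)$. By Theorem~\ref{thm:main}, these relaxations have the best worst-case error possible in polynomial time, unless $\mathrm P=\mathrm{NP}$. The third case includes concave utilities with inverse S-shaped weights, for which the $\y$-subproblem of the ADMM reduces to a convex program although \eqref{pb} is hard. In the last case, $V$ ranges over an interval of length $3.25M^\alpha$, so the threshold exceeds a tenth of the entire range.

We now turn to VaR. In terms of returns, VaR and CVaR at level $\beta\in(0,1)$ correspond to $F^{-1}(\beta)$ and $C_\beta(F)=\beta^{-1}\int_0^\beta F^{-1}(p)\,dp$. \citet{NS06} showed that CVaR is the best member of a family of conservative convex approximations of VaR. It is also the best guarantee available to any efficient method.

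\begin{proposition}\label{prop:var}
The function $C_\beta$ is an attainable guarantee for $V(F)=F^{-1}(\beta)$. If $\PNP$, every continuous attainable guarantee $W$ for $V$ satisfies $W\le C_\beta$.
\end{proposition}

\section{Conclusion}\label{sec:6}

For polyhedral constraints and bounded portfolio returns, the best that a polynomial-time method can promise a decision maker with a continuous preference is the optimum of its risk-averse envelope, unless $\mathrm P=\mathrm{NP}$. A constant number of projections and PAV steps delivers this promise to any fixed accuracy. These are worst-case results, and they are compatible with the good performance of local methods on market data. Two questions remain for the specification \eqref{eq:tk}. We have a variational formula and a lower bound for its threshold, but no closed form. On the simplex, we have proved hardness of the sign of its optimal value, but have not characterized all attainable guarantees.

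\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Theorems~\ref{thm:alg} and~\ref{thm:gap}, which are proved below. If $W\le\underline V$, then $W$ is attainable by Theorem~\ref{thm:alg}.

Conversely, suppose that $W$ is attainable and that $W(G)-V(F)=4\epsilon>0$ for some $F\preceq G$. Choose a rational $\eta>0$ such that $W>W(G)-\epsilon$ within distance $\eta$ of $G$, and $V<V(F)+\epsilon$ within distance $3\eta$ of $F$. Fix a finitely supported rational distribution $F'$ with $\dist(F',F)\le\eta$.

Run the algorithm with accuracy $\epsilon$ on an instance of Theorem~\ref{thm:gap}, and let $\hat\x$ be its output. In the No case, $\dist(F_{R\hat\x},F')\le2\eta$. In the Yes case,
\[
V(R\hat\x)>W(G)-2\epsilon>V(F)+\epsilon,
\]
so $\dist(F_{R\hat\x},F)>3\eta$ and hence $\dist(F_{R\hat\x},F')>2\eta$. The square of this last distance is computable in polynomial time, so $\mathrm P=\mathrm{NP}$. Note that this argument uses continuity of $V$ only at $F$.

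Finally, $V-c\le\underline V$ is equivalent to $c\ge\Delta(V)$. This gives the first numbered statement, and the second follows from it. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

By Jensen's inequality, $F_{\q(G)}\preceq G$. For convex $\phi$, the function $\sum_i\phi(y_i)$ is convex and symmetric in $\y$. Therefore
\begin{equation}\label{eq:perm}
F_\y\preceq G\quad\text{for every }\y\in\Pi(G).
\end{equation}

Let $\x^*$ maximize $W(R\x)$. On each interval $((j-1)/m,j/m]$, replace the quantile function of $F_{R\x^*}$ by its value at $j/m$, rounded up to the grid. This defines $G^*\in\mathcal G_m$. The two quantile functions differ by at most $2D/m$ in $L^1$ and by at most $D$ pointwise, so $\dist(F_{R\x^*},G^*)^2\le2D^2/m$. Let $\y'\in\Pi(G^*)$ be the permutation of $\q(G^*)$ that is ordered like $R\x^*$. Jensen's inequality on each interval $((i-1)/N,i/N]$ gives $\|R\x^*-\y'\|_N^2\le2D^2/m$.

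The function $f(\y)=\frac12\min_{\x\in\cX}\|R\x-\y\|_2^2$ is convex with a $1$-Lipschitz gradient, and $\nabla f(\y^k)=\y^k-R\x^k$. The inner loop for $G^*$ is thus the projected gradient method with step one for minimizing $f$ over $\Pi(G^*)$. If $\y^*$ is a minimizer, then $f(\y^m)\le f(\y^*)+\|\y^0-\y^*\|_2^2/(2m)$ by \citet[Theorem 10.21]{Bec17}. Since $f(\y^*)\le f(\y')$ and $\Pi(G^*)\subset I^N$, we obtain
\[
\|R\x^m-\y^m\|_N^2\le 2D^2/m+D^2/m .
\]
Hence $G^*$ is accepted. Let $\hat G$ be the selected distribution and $\hat\y$ its iterate $\y^m$. By \eqref{eq:perm},
\[
V(R\hat\x)+\osc_V(h)\ge V(\hat\y)\ge\underline V(\hat G)\ge W(\hat G)\ge W(G^*)\ge W(R\x^*)-\osc_W(h).
\]
For fixed $m$, the algorithm performs a constant number of projections onto permutahedra and solves a constant number of rational convex quadratic programs. The latter can be solved exactly in polynomial time \citep{KTK80}. \qed

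\subsection{The Basic Construction}\label{app:basic}

We first replace a mean-preserving spread by a finite table.

\begin{lemma}\label{lem:table}
Let $F\preceq G$ in $\cP(I)$ and $\eta>0$. There is a table of rational numbers $z_{ij}\in I$, $1\le i\le r$, $1\le j\le k$, with row means $\bar z_i$, such that the empirical distribution $G_0$ of its entries and the empirical distribution $F_0$ of its row means satisfy $\dist(G_0,G)\le\eta$ and $\dist(F_0,F)\le\eta$.
\end{lemma}

\begin{proof}
By the theorem of \citet{Str65}, $F\preceq G$ implies that there are random variables $Y\sim F$ and $Z\sim G$ with $\E[Z\mid Y]=Y$. Draw independent copies $Y_1,\dots,Y_r$ of $Y$. Fill row $i$ with $k$ independent draws from the conditional distribution of $Z$ given $Y=Y_i$.

Each column is an independent sample of size $r$ from $G$, and $\dist(\cdot,G)^2$ is convex under mixtures. Thus $\E\dist(G_0,G)^2\to0$ as $r\to\infty$, uniformly in $k$. Moreover, $\E(\bar z_i-Y_i)^2\le D^2/k$, so $\E\dist(F_0,F)^2\to0$ as $r,k\to\infty$. Fix a realization for which both distances are less than $\eta$, and perturb its entries to rational numbers in $I$.
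\end{proof}

A \emph{Label Cover instance} consists of a bipartite graph that is regular on each side, a finite alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge from a left vertex $u$ to a right vertex $v$. A labeling of the vertices satisfies this edge if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

\begin{fact}[\citealp{ALMSS98,Raz98}; see \citealp{Fei98} for regularity]\label{fact:lc}
For every $\tau\in(0,1)$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\tau$.
\end{fact}

Fix a table and an instance with left vertices $1,\dots,n$. The assets are the pairs $(u,l)$ of a left vertex and a label. For a portfolio $\x$, let $s_u=\sum_lx_{u,l}$ be its weight in sector $u$, and let $\s=(s_1,\dots,s_n)$. For each right vertex $v$, define $h_v\in\R^\Sigma$ by
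\[
h_v(l')=n\ \E_{u\sim v}\sum_{l:\ \pi_{uv}(l)=l'}x_{u,l},
\]
where $\E_{u\sim v}$ averages over the edges at $v$.

A scenario is a triple $(i,v,g)$ consisting of a row of the table, a right vertex and a map $g:\Sigma\to\{1,\dots,k\}$. Since the table and $\Sigma$ are fixed, the number of scenarios is linear in the size of the graph. We regard vectors indexed by scenarios as random variables under the uniform distribution, so that $\|\cdot\|_N$ is the $L^2$ norm. In scenario $(i,v,g)$, put
\[
\bar\y=\bar z_i,\qquad S(\x)=\sum_{l\in\Sigma}h_v(l)\,(z_{i,g(l)}-\bar z_i).
\]
The map $S$ is linear, and $\E S(\x)=0$ for every $\x$.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item If the instance has value $1$, there is $\x^*\ge0$ with $\s=\e/n$ such that $\bar\y+S(\x^*)$ has distribution $G_0$.
\item If the value is at most $\tau$, $\x\ge0$, and $s_u\le T/n$ for all $u$, then $\|S(\x)\|_N\le DT\sqrt\tau$.
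\item For every $\x\ge0$, we have $\E|S(\x)|\le D\|\s\|_1$ and $\|S(\x)\|_N\le D\sqrt n\,\|\s\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, take a labeling that satisfies every edge, and put weight $1/n$ on $(u,l)$ when $l$ is the label of $u$. Then $h_v$ is the indicator of the label $l_v$ of $v$. Hence $\bar\y+S(\x^*)=z_{i,g(l_v)}$, which is a uniform entry of the table.

For the second, the vectors $(nx_{u,l}/T)_{l\in\Sigma}$ and $h_v/T$ are nonnegative with sum at most one. Increase them to probability vectors, and use these to label the vertices independently. By regularity, the expected fraction of satisfied edges is at least
\[
\E_v\,\E_{u\sim v}\sum_l\frac{nx_{u,l}}{T}\cdot\frac{h_v(\pi_{uv}(l))}{T}=\frac{\E_v\|h_v\|_2^2}{T^2}.
\]
Thus $\E_v\|h_v\|_2^2\le T^2\tau$. Given $i$ and $v$, the variables $z_{i,g(l)}-\bar z_i$ are independent, have mean zero, and are bounded by $D$ in absolute value. Therefore $\E S(\x)^2\le D^2\,\E_v\|h_v\|_2^2\le D^2T^2\tau$.

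For the third, $|S(\x)|\le D\|h_v\|_1=Dn\,\E_{u\sim v}s_u$. A uniform edge at a uniform right vertex has a uniform left endpoint. Taking expectations gives the first bound, and Jensen's inequality gives $\E S(\x)^2\le D^2n^2\,\E_us_u^2=D^2n\|\s\|_2^2$.
\end{proof}

In the following proofs, we specify $R\x$ as an affine function on the hyperplane $\e^T\x=1$. Its values at the unit vectors are the columns of $R$. To add independent noise, we take the product of the scenario set with the sample space of the noise.

\subsection{Proof of Theorem \ref{thm:gap}}

Apply Lemma~\ref{lem:table} with accuracy $\eta/3$, and choose $\tau$ with $D\sqrt\tau\le\eta/3$. Let
\[
\cX=\{\x\ge0:\s=\e/n\},\qquad R\x=\bar\y+S(\x).
\]
All assets have the same mean. For $\x\in\cX$, each $h_v$ is a probability vector, so $R\x=\sum_lh_v(l)z_{i,g(l)}\in I$ and Assumption~\ref{as} holds. If the instance has value $1$, then $F_{R\x^*}=G_0$. If it has value at most $\tau$, Lemma~\ref{lem:basic} with $T=1$ gives $\dist(F_{R\x},F)\le2\eta/3$ for all $\x\in\cX$. Fact~\ref{fact:lc} proves the theorem for the first form.

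For the second form, consider the affine space $\mathcal A=\{\x:\s=\e/n\}$. Add one scenario for each pair $(u,l)$, with return $a+Dn\,x_{u,l}$. Repeat all the old scenarios equally often, so that the new ones make up at most a fraction $(\eta/3D)^2$ of the total. Let $\y(\x)$ be the resulting vector of returns.

On $\mathcal A$, the map $\y(\cdot)$ is affine and injective, and the mean of $\y(\x)$ is constant. We have $\y(\x)\ge a\e$ if and only if $\x\ge0$. In that case, all entries of $\y(\x)$ lie in $I$ and $\dist(F_{\y(\x)},F_{R\x})\le\eta/3$. Take as new assets the images under $\y(\cdot)$ of a rational affine basis of $\mathcal A$. The portfolios of these assets that satisfy the two constraints of the second form constitute a polytope, and their returns are exactly the vectors $\y(\x)$ with $\x\in\cX$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Choose $F\preceq G$ with $V(G)-V(F)>c$. Choose $\eta>0$ such that $V(G')-V(F')>c$ whenever $\dist(G',G)\le2\eta$ and $\dist(F',F)\le2\eta$. Take the table of Lemma~\ref{lem:table}, let $N$ be a multiple of $r$, and assign $N/r$ coordinates to each row. Let $\mathbf Z\in I^N$ have independent coordinates, each uniform on the entries of its row, and put $\bar\y=\E\mathbf Z$. Define
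\[
\cX_0=\{\y\in I^N:\|\y-\bar\y\|_N\le\eta\},\qquad \cX_{\mathbf Z}=\operatorname{conv}(\cX_0\cup\{\mathbf Z\}).
\]

Fix a query $\w$, and let $\mathbf p$ be its projection onto $\cX_0$. The interior of the ball meets the cube, so $\w-\mathbf p=\mathbf n_1+\mathbf n_2$, where $\mathbf n_1$ and $\mathbf n_2$ lie in the normal cones at $\mathbf p$ of the cube and the ball, respectively. Since $\mathbf Z$ lies in the cube,
\[
\langle\w-\mathbf p,\mathbf Z-\mathbf p\rangle\le\langle\mathbf n_2,\mathbf Z-\bar\y\rangle-\eta\sqrt N\,\|\mathbf n_2\|_2 .
\]
Put $\kappa=\eta^2/D^2$. By Hoeffding's inequality, the right side is positive with probability at most $e^{-2\kappa N}$. When it is not positive, $\mathbf p$ is also the projection of $\w$ onto $\cX_{\mathbf Z}$.

Fix the random choices of the method, run it on $\cX_0$, and treat its output $\hat\x$ as one more query. These queries do not depend on $\mathbf Z$. With probability at least $1-(e^{\kappa N}+1)e^{-2\kappa N}$, all of them have the same answers for $\cX_{\mathbf Z}$. The method then also outputs $\hat\x$ on $\cX_{\mathbf Z}$. If this output is feasible, it equals its own projection, so it lies in $\cX_0$ and $\dist(F_{\hat\x},F)\le2\eta$.

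By the law of large numbers, $\dist(F_{\mathbf Z},G)\le2\eta$ with probability tending to one. When both events occur, $\hat\x$ is infeasible or $V(\mathbf Z)-V(\hat\x)>c$. The success probability, averaged over $\mathbf Z$ and the random choices, therefore tends to zero uniformly over methods. For large $N$, some realization of $\cX_{\mathbf Z}$ has the required property. \qed

\subsection{Proof of Theorem \ref{thm:simplex}}

Take the table of Lemma~\ref{lem:table}. We use integer constants $K,J,Q\ge2$ and a constant $\tau>0$, to be chosen at the end, and put $T=Q^{2J}$. Replacing the Label Cover instance by disjoint copies, we may assume that $n\ge T$.

Let $n'\in[n,2n]$ be a prime. Define $\psi(u)=(c_1u+c_0)\bmod n'$, with $c_0,c_1$ independent and uniform in $\{0,\dots,n'-1\}$. The variables $\psi(1),\dots,\psi(n)$ are uniform and pairwise independent, on a sample space with at most $4n^2$ points. Put
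\[
\rho_j=\frac{Q^{2j}}{n'},\qquad
\zeta_{uj}=\frac{\mathbf 1\{\psi(u)<Q^{2j}\}}{\rho_j},\qquad
Z(\s)=\frac1J\sum_{j=1}^J\sum_{u=1}^ns_u\zeta_{uj}.
\]
Then $\E\zeta_{uj}=1$ and $\operatorname{Var}\zeta_{uj}\le1/\rho_j$. For $\x\in\cS$, define
\[
R\x=\bar\y+S(\x)+K\big(Z(\s)-Z(\e/n)\big).
\]
If the instance has value $1$, the last term vanishes at $\x^*$, and we are in the Yes case.

Suppose that the value is at most $\tau$, and fix $\x\in\cS$. Write $\x=\x'+\x''$, where $\x''$ is the part of $\x$ in the sectors with $s_u>T/n$, and let $H=\e^T\x''$. At scale $j$, call a sector \emph{small} if $s_u\le\rho_j/Q$, \emph{large} if $s_u>Q\rho_j$, and \emph{medium} otherwise. We bound the three contributions to $\sum_us_u\zeta_{uj}$.
\begin{enumerate}
\item There are at most $1/(Q\rho_j)$ large sectors at scale $j$. Outside an event of probability at most $J/Q$, the large sectors therefore contribute zero at every scale.
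\item Let $M_j\ge0$ be the contribution of the medium sectors. The intervals $(\rho_j/Q,Q\rho_j]$ are disjoint, so each sector is medium at no more than one scale. Hence $\sum_j\E M_j\le1$.
\item Let $A_j$ be the contribution of the small sectors. Since $\rho_j/Q\le T/n$, we have $\E A_j\le1-H$. By pairwise independence, $\operatorname{Var}A_j\le\sum_{u\text{ small}}s_u^2/\rho_j\le1/Q$.
\end{enumerate}
For the weights $\e/n$, every sector is small at every scale, because $1/n\le Q/n'$. Thus $\E|Z(\e/n)-1|\le Q^{-1/2}$. Define
\[
\Theta=\frac1J\sum_{j=1}^J\big(|A_j-\E A_j|+M_j\big)+|Z(\e/n)-1|,
\]
so that $\E\Theta\le2Q^{-1/2}+J^{-1}$. Outside the exceptional event, $Z(\s)-Z(\e/n)\le\Theta-H$, and hence
\[
R\x-\bar\y\ \le\ |S(\x')|+K\Theta+\big(|S(\x'')|-KH\big).
\]
Lemma~\ref{lem:basic} gives $\E|S(\x')|\le DT\sqrt\tau$ and $\E|S(\x'')|\le DH$. By Markov's inequality, the last bracket is positive with probability at most $D/K$; it vanishes if $H=0$. A second application of Markov's inequality yields
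\[
\Pr(R\x>\bar\y+\eta)\le\frac DK+\frac JQ+\frac{K(J^{-1}+2Q^{-1/2})+DT\sqrt\tau}{\eta}.
\]
Choose $K$, then $J$, then $Q$ sufficiently large, and finally $\tau$ sufficiently small, so that the right side is at most $\eta$. These choices depend only on $D$ and $\eta$. The reduction is therefore polynomial, and we are in the No case. \qed

\subsection{Proof of Corollary \ref{cor:simplex}}

If $W\le\underline V$, apply Theorem~\ref{thm:alg} to the polytope $\{\x\in\cS:R\x\in I^N\}$. If this polytope is empty, any output is acceptable.

Conversely, let $W(G)-V(F)=4\epsilon>0$ with $F\preceq G$, and consider an instance of Theorem~\ref{thm:simplex} with a small rational $\eta$. Say that $\x$ \emph{passes} if $(R\x)_i\le\bar y_i+\eta$ in at least $(1-\eta)N$ scenarios. In that case, the coordinatewise maximum $\y=\max(R\x,\bar\y)$ is within $\eta$ of $\bar\y$ with probability at least $1-\eta$. The Prokhorov distance between $F_\y$ and $F$ is therefore bounded by a quantity that depends only on $\eta$ and tends to zero with it. For small $\eta$, monotonicity and upper semicontinuity give
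\begin{equation}\label{eq:pass}
V(R\x)\le V(\y)<V(F)+\epsilon\quad\text{whenever $\x$ passes.}
\end{equation}
In the Yes case, for small $\eta$, an algorithm with the stated guarantee returns $\hat\x$ with $V(R\hat\x)>W(G)-2\epsilon$, so $\hat\x$ does not pass. In the No case, every portfolio passes. This would imply $\mathrm P=\mathrm{NP}$.

The CPT value \eqref{eq:cpt} is monotone. If $U$ is bounded above, its first integral is weakly continuous by dominated convergence, and its second is lower semicontinuous by Fatou's lemma. Thus $V$ is upper semicontinuous.

If $U$ is bounded, $V$ is weakly continuous. Let $F$ be the point mass at $-M$. Let $G$ put mass $1-p$ at $M$ and mass $p$ at $M-2M/p$, so that $F\preceq G$. We have $V(F)=U(-M)$, and $V(G)\to U(M)$ as $p\to0$. Take $M$ large, then $p$ small, and then an interval $I$ containing the atoms. For small $\eta$, the Yes case has a portfolio with value as close to $V(G)$ as desired. In the No case, the argument for \eqref{eq:pass} bounds all values by a number as close to $V(F)$ as desired. \qed

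\subsection{Proof of Theorem \ref{thm:gauss}}

We first construct the noise. For an integer $L\ge2$, take $L$-wise independent uniform signs $\chi_{uj}$ with $0\le u\le n$ and $1\le j\le L^2$. For fixed $L$, a uniform sample space for these signs can be listed in time polynomial in $n$ \citep{ABI86}. Put $\xi_u=L^{-1}\sum_j\chi_{uj}$, so that $\E\xi_u^2=1$. We claim that $L$ can be chosen, independently of $n$, so that
\begin{equation}\label{eq:normal}
\dist(F_{\langle\xi,\w\rangle},\Phi)\le\eta/2\quad\text{for every unit vector }\w\in\R^{n+1}.
\end{equation}

Otherwise there is a sequence of counterexamples with $L\to\infty$. The first $L$ moments of $\langle\xi,\w\rangle$ equal those of the same sum with fully independent signs. The coefficients of that sum are at most $1/L$ in absolute value, and their squares add up to one. The independent sums converge to $\Phi$ by Lindeberg's theorem, and all their moments converge because they are uniformly sub-Gaussian. Hence every moment of $\langle\xi,\w\rangle$ converges to the corresponding normal moment. The method of moments gives weak convergence. Together with convergence of second moments, this implies convergence in $\dist$, a contradiction.

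Now use a table with one row whose empirical distribution is $G$, and an interval $I$ containing its entries. Then $\bar\y=0$. Choose $\tau$ with $\sqrt\tau\le\eta^2/(4D)$, and let $K=4Dn/\eta$. For $\x\in\cS$, define
\[
\w(\x)=\big(\eta,\ K(\s-\e/n)\big)\in\R^{n+1},\qquad R\x=S(\x)+\langle\xi,\w(\x)\rangle .
\]
If the instance has value $1$, then $R\x^*=S(\x^*)+\eta\xi_0$, whose distribution is within $\eta$ of $G$.

Suppose that the value is at most $\tau$. Fix $\x\in\cS$ and put $\sigma=\|\w(\x)\|_2$, so that $\sigma\ge\eta$ and $\sigma\ge K\|\s-\e/n\|_2$. Write $\x=\x'+\x''$ with both parts nonnegative, where $\x'$ has sector weights $\min(s_u,1/n)$. Apply the second part of Lemma~\ref{lem:basic} to $\x'$ and the third to $\x''$ to obtain
\[
\|S(\x)\|_N\le D\sqrt\tau+D\sqrt n\,\|\s-\e/n\|_2\le\Big(\frac{D\sqrt\tau}{\eta}+\frac{D\sqrt n}{K}\Big)\sigma\le\frac{\eta\sigma}2 .
\]
Combining this with \eqref{eq:normal} gives $\dist(F_{R\x/\sigma},\Phi)\le\eta$. \qed

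\subsection{Proof of Corollary \ref{cor:tk}}

The denominator $(p^\theta+(1-p)^\theta)^{1/\theta}$ is nonincreasing in $\theta\in(0,1]$ and lies between $1$ and $2^{1/\theta-1}$. Thus
\begin{equation}\label{eq:weights}
\omega_+(p)\le p^\gamma,\qquad 2^{1-1/\delta}p^\delta\le\omega_-(p)\le p^\delta,\qquad\omega_+(p)\le p^{-0.08}\omega_-(p).
\end{equation}
Since $\alpha<2\gamma<2\delta$, Chebyshev's inequality and dominated convergence show that $V$ is finite and continuous for $\dist$ on distributions with a finite second moment. Also, $V(\sigma\y)=\sigma^\alpha V(\y)$ for $\sigma>0$.

Let $G$ pay $1$ with probability $p$ and $-p/(1-p)$ otherwise. As $p\to0$, its gain term is asymptotic to $p^\gamma$ and its loss term is $O(p^\alpha)$. Since $\gamma<\alpha$, we can fix a rational $p$ with $V(G)>0$.

Next we show that $V(\Phi)<0$. With $p(t)=1-\Phi(t)$, we have
\[
V(\Phi)=\int_0^\infty\big(\omega_+(p(t))-2.25\,\omega_-(p(t))\big)\,d(t^\alpha).
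\]
We apply \eqref{eq:weights} on three ranges.
\begin{enumerate}
\item For $t\le1$, we have $p(t)>0.15$, so $p(t)^{-0.08}<1.25$ and $\omega_-(p(t))>0.19$. This range contributes less than $-0.19$.
\item For $1\le t\le3$, we have $p(t)>10^{-3}$, so $p(t)^{-0.08}<2$ and the integrand is negative.
\item For $t\ge3$, we have $p(t)^\gamma\le e^{-0.3t^2}$ and $\alpha t^{\alpha-1}\le1$. This range contributes at most $e^{-2.7}/1.8<0.04$.
\end{enumerate}

By continuity, there are $c>0$ and a rational $\eta\in(0,1)$ such that $V\ge c$ within distance $\eta$ of $G$, and $V\le-c$ within distance $\eta$ of $\Phi$. In Theorem~\ref{thm:gauss}, the optimal value is then at least $c$ in the Yes case and at most $-c\eta^\alpha$ in the No case. Multiplying $R$ by a sufficiently large constant gives the first statement. Dividing $R$ by its largest absolute entry preserves the sign and gives the second. \qed

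\subsection{Proof of Proposition \ref{prop:models}}

We use the following fact several times: a distribution on the two endpoints of an interval is a mean-preserving spread of every distribution on that interval with the same mean. It holds because a convex function lies below its chord.

\medskip\noindent\emph{Expected utility.} If $F\preceq G$, then
\[
V(G)\le\int\hat U\,dG\le\int\hat U\,dF\le V(F)+\max_I(\hat U-U).
\]
For equality, let $t$ maximize $\hat U-U$. Take $F$ to be the point mass at $t$, and $G$ a distribution on at most two points with mean $t$ and $\int U\,dG=\hat U(t)$.

\medskip\noindent\emph{Distortion functionals.} Let $\check V$ be the functional with weight $\check\omega$. It is risk averse because $\check\omega$ is convex \citep{Yaa87}. Since $0\le V-\check V\le D\max(\omega-\check\omega)$, the upper bound follows.

For equality, let $p$ maximize $\omega-\check\omega$. There are $p_1\le p\le p_2$ and $\theta\in[0,1]$ with
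\[
p=\theta p_1+(1-\theta)p_2,\qquad\check\omega(p)=\theta\omega(p_1)+(1-\theta)\omega(p_2).
\]
Let $1-G=p$ on $[a,b)$. Let $1-F=p_2$ on $[a,b-\theta D)$ and $1-F=p_1$ on $[b-\theta D,b)$. The means agree, so $F\preceq G$, and $V(G)-V(F)=D(\omega(p)-\check\omega(p))$.

\medskip\noindent\emph{RDU.} Let $F$ be the point mass at an interior point $t$ with $U'(t)>0$. Let $G$ pay $t+(1-p)h$ with probability $p$ and $t-ph$ otherwise. Then $V(G)-V(F)=hU'(t)(\omega(p)-p)+o(h)$, which is positive for small $h>0$.

\medskip\noindent\emph{CPT.} Let $t=(a+B)/2$, $u_1=U(t)-U(a)$ and $u_2=U(B)-U(t)$, so that $0<u_1<u_2$. For $0\le p-h\le p+h\le1$, consider the distributions on $[a,B]$ given by $G=p$ on $[a,B)$, and by $F=p-h$ on $[a,t)$ and $F=p+h$ on $[t,B)$. Then $F\preceq G$ and
\[
V(G)-V(F)=u_2\big(\omega_-(p+h)-\omega_-(p)\big)-u_1\big(\omega_-(p)-\omega_-(p-h)\big).
\]
If $\Delta(V)=0$, each increment of $\omega_-$ on the grid of step $1/m$ is at most $u_1/u_2$ times the preceding one. Summing the increments gives $\omega_-(1/m)\ge1-u_1/u_2$ for every $m$, which contradicts continuity at zero.

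For the numerical bound, let $G$ pay $-M$ with probability $0.8$ and zero otherwise, and let $F$ be the point mass at $-0.8M$. Since $0.8^{0.88}>0.8215$ and $\omega_-(0.8)<0.6695$,
\[
V(G)-V(F)=2.25\,M^\alpha\big(0.8^{0.88}-\omega_-(0.8)\big)>0.34M^\alpha .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:var}}

Maximizing $C_\beta(R\x)$ over a polytope is a linear program \citep{RU00}, and $V\ge C_\beta$. If $\beta$ is irrational, use a slightly smaller rational level, which changes $C_\beta$ by a uniformly small amount. Hence $C_\beta$ is attainable.

Let $W$ be continuous and attainable, and fix $G\in\cP(I)$ and $\beta'\in(\beta,1)$. Define $F$ by replacing $G^{-1}$ on $(0,\beta']$ by its average $C_{\beta'}(G)$. Jensen's inequality gives $F\preceq G$. The quantile function of $F$ is constant near $\beta$, so $V$ is continuous at $F$, with $V(F)=C_{\beta'}(G)$. The argument of Appendix~\ref{app:main} therefore gives $W(G)\le C_{\beta'}(G)$. Letting $\beta'$ decrease to $\beta$ completes the proof. \qed

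\end{document}
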